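\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\mF{\mathcal F}
\def\mG{\mathcal G}
\def\mE{\mathcal E}
\def\mP{\mathcal P}
\def\mV{\mathcal V}
\def\one{\mathbf 1}
\def\var{\mbox{var}}

\begin{document}

\begin{center}
{\bf\Large A Chained Addressing Subsampling Method and the Statistical Value of a Seek under Memory Constraint}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Subsampling from a hard drive consumes memory, seeks and reads. Seeks are usually treated as pure overhead. We show that they can buy statistical accuracy, and we determine the exchange rate. We consider models with a nuisance parameter in each of $k$ strata, such as linear and logistic regression with fixed effects. A procedure has $m$ bits of memory, $s$ seeks and $R\le k$ reads, and it reads each record $o(\log k)$ times. The following statements hold up to factors $k^{o(1)}$. If the addresses are chosen independently of the data, as in sequential and random addressing subsampling, the minimax squared error is $k/(mR)$, however many seeks are made. We propose chained addressing subsampling, in which each subsample supplies the address of the next. It is consistent once $(m+s)R$ exceeds $k$, and we prove that no addressing rule improves this threshold. Thus one seek is worth one bit of memory. Among rules whose addresses depend only on the stratum labels, the minimax squared error is $k/\{(m+s)R\}$ when $m\ge (m+s)R/k$, and it is $k/R^2+\sqrt{k/m}/R$ when seeks are unrestricted. With polylogarithmic memory, the threshold $sR\approx k$ holds without any limit on rereading.
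\end{abstract}

\section{INTRODUCTION}

When a dataset does not fit in memory, statistical analysis has to work with subsamples drawn from the hard drive. Pan et al.\ (2021) divided the resulting {\it hard drive sampling cost} (HDSC) into two parts. The addressing cost is paid for each {\it seek}, that is, each jump to a new position. The I/O cost is paid for each record that is {\it read}. Random addressing subsampling (RAS) makes one seek per record. Their sequential addressing subsampling (SAS) reads $B$ windows of $n$ consecutive records from a shuffled file of $N$ records, and so makes only $B$ seeks. For smooth functions of a mean, they showed that the variance is of order $1/(nB)+1/N$. Only the number of reads enters this formula, so the additional seeks of RAS are wasted.

This leaves open whether a seek can ever improve accuracy, and by how much. A mean cannot settle the question, because it can be accumulated in a single register. Memory becomes a real constraint when records that lie far apart have to be compared. The classical case is a model with many incidental parameters (Neyman and Scott, 1948), such as a regression with a fixed effect for each of $k$ customers. If the fixed effects are confounded with the covariate, an isolated record says nothing about the regression coefficient. The information lies in pairs of records from the same stratum.

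To see what is at stake, suppose that we can afford $R=k^{0.6}$ reads. They contain about $R^2/k=k^{0.2}$ matched pairs, so a squared error of $k^{-0.2}$ is possible with unlimited memory. Now suppose that the memory has $k^{0.2}$ bits. We shall show that every estimator based on SAS or RAS is then inconsistent. Yet the squared error $k^{-0.2}$ can still be attained, up to logarithms, with the same memory and the same number of reads.

The method that does so is called {\it chained addressing subsampling} (CAS). Like SAS, it reads windows of consecutive records. However, the next window is not drawn at random. Its address is given by a stratum label found in the current window. Two windows that supply the same label lead to the same sequence of later windows. A matched pair can therefore be detected long after both of its members have left the memory, and it can then be recovered.

Our contributions are as follows, with $m$ denoting the bits of memory and $s$ the number of seeks. First, we show that CAS is consistent once $(m+s)R$ exceeds $k$ by a logarithmic factor, and that it comes with an automatic standard error. Second, we prove a matching lower bound for every estimator and every data-dependent addressing rule that reads each record $o(\log k)$ times. With polylogarithmic memory, this last restriction is not needed. Third, we obtain minimax rates. They show that seeks chosen independently of the data are worthless, and that CAS is rate optimal in two regimes among rules that do not look at the outcomes. Fourth, we find the smallest HDSC at which consistent estimation is possible.

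The closest earlier work is of three kinds. The first concerns memory limits when the order of the data is outside the analyst's control. Diakonikolas et al.\ (2019) treat one-pass testing of discrete distributions, and our bound for data-independent addressing is an estimation counterpart of theirs. Recent work covers several passes (Garg, Hastings, Pabbaraju and Sharan, 2026) and random queries (Garg, He and Papakonstantinou, 2026). The second concerns disk access. Andoni et al.\ (2009) and Narayanan et al.\ (2024) count block reads without limiting the memory. Grohe et al.\ (2007) bound the product of memory and head reversals for exact database queries. The third is collision search in small space, due to Pollard (1975), Hellman (1980), and van Oorschot and Wiener (1999), and applied to frequency moments by Beame et al.\ (2013). CAS takes its merging trails from these papers, and combines them with a consistent choice of one label per window, in the spirit of Broder (1997). Dinur (2020) proved that such a search has the best trade-off between reads and memory among algorithms that must {\it list} many collisions. His result does not count seeks separately, and it does not apply to an estimator, which reports one number and need not locate any pair. The lower bounds are therefore the main new part of this paper.

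Section 2 describes the model and the CAS method. Section 3 states the theory. Section 4 treats two regression models and the HDSC. Section 5 lists what remains open. The proofs are collected in the appendix.

\section{CHAINED ADDRESSING SUBSAMPLING}

\subsection{The Model and the Sampling Procedures}

A read-only file holds $N$ independent and identically distributed records $(X_i,O_i)$. Shuffling such a file does not change its law. Here $X_i\in\{1,\dots,k\}$ is the {\it label} of a stratum, and the {\it outcome} $O_i$ collects all other variables. For each value of a real parameter $\theta$, a set $\mP_\theta$ of outcome laws is given. The conditional law of $O_i$ given $X_i=x$ is an arbitrary member of $\mP_\theta$, which may change with $x$. The aim is to estimate $\theta$.

A {\it procedure} keeps a state of $m$ bits. At each step, the state determines whether to halt and, if not, which address to read. The new state is a function of the old state and the record just read. The estimate $\hat\theta$ is a function of the final state. All these functions are arbitrary. They may depend on the step number and on a random seed of unlimited length. A read is a seek if it is the first read, or if its address is not the previous address plus one. The procedure makes at most $R$ reads, of which at most $s$ are seeks.

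We distinguish three nested classes. A procedure is {\it data-independent} if its sequence of addresses is a function of the seed. This class contains SAS and RAS, followed by any computation that fits in memory. A procedure is {\it outcome-blind} if its sequence of addresses is a function of the seed and of $X_1,\dots,X_N$. This is the usual requirement on a matched design. An {\it arbitrary} procedure is subject to neither restriction.

\subsection{Windows and Trails}

The CAS method has five integer tuning parameters $n,K,T,\ell,r$. It runs $r$ rounds on disjoint regions of the file. Each region consists of $K+2T$ disjoint windows of $n$ consecutive records, numbered from $1$ to $K+2T$.

The {\it key record} of window $v$ is its first record with a label at most $K$. That label is the {\it key} $\kappa(v)$. It is also the number of a window. If a window without a key record is read, the procedure halts and returns zero. The {\it trail} from $v_0$ is the sequence $v_0,v_1,\dots$ with $v_{t+1}=\kappa(v_t)$. Each step costs one seek and $n$ reads. Trails start only from the windows $K+1,\dots,K+2T$, which cannot be keys.

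A trail may run into a cycle. We stop it by a variant of Gosper's rule (Beeler et al., 1972). Before reading $v_t$, and for every $a\ge0$, compare it with $v_{t'}$, where $t'$ is the largest multiple of $2^a$ smaller than $t$. If one of these comparisons gives equality, abandon the trail. Only $O(\log t)$ window numbers have to be kept for this purpose. One round is given in Algorithm 1.

\begin{algorithm}[ht]
\caption{One round of chained addressing subsampling}
\begin{algorithmic}
\STATE \textbf{Input}: a region of $K+2T$ windows; trail length $\ell$.
\FOR{$j=1,\dots,T$}
\STATE Follow the {\it base trail} $y_0,\dots,y_\ell$ from $y_0=K+j$;
\STATE Unless it was abandoned, store its endpoint $y_\ell$ and mark it as unused;
\ENDFOR
\FOR{$j=1,\dots,T$}
\STATE Follow the {\it search trail} $z_0,z_1,\dots$ from $z_0=K+T+j$ for at most $2\ell$ steps, stopping at the first stored endpoint;
\IF{it stops at $z_t=y_\ell$ for an unused base trail $y$}
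\STATE Mark $y$ as used, and set $d=\min(t,\ell)$;
\STATE Walk both trails again from their starts to $z_{t-d}$ and $y_{\ell-d}$;
\STATE Advance both, one step at a time, until the two current windows have the same key;
\STATE Report their two key records as a pair, unless this key has already been reported in this round;
\ENDIF
\ENDFOR
\STATE \textbf{Output}: disjoint pairs of records, each pair from a single stratum.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Remark 1.} At least one of $z_{t-d}$ and $y_{\ell-d}$ is a starting window, so the two are different. Hence a reported pair consists of two different records. In effect, a round compares $T\ell$ keys with $T\ell$ other keys, while it stores only $T$ endpoints. No hash function or other randomization is used.

\subsection{Tuning and Estimation}

Write $\lambda=\log N$. Let $C_1$ be the constant in condition (C1) below, and let $c_0\le1/36$ be a sufficiently small positive constant. If $s>m$, we take
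\begin{gather*}
n=\max\{\lceil R/s\rceil,\lceil 2C_1\lambda\rceil\},\qquad B=\lfloor R/n\rfloor,\qquad K=\lceil 2C_1k\lambda/n\rceil,\\
T=\big\lfloor c_0\min\{m/\lambda,\,B^2n/k\}\big\rfloor,\qquad \ell=\big\lfloor\sqrt{k/(nT)}\big\rfloor,\qquad r=\lfloor B/(6T\ell)\rfloor .
\end{gather*}
If $s\le m$, chaining is unnecessary, and we use one sequential scan of $R$ records, as in Diakonikolas et al.\ (2019). Among the first $\lfloor c_0m/\lambda\rfloor$ records, we store one for each label that occurs. Each stored record is paired with the first record in the rest of the scan that has the same label.

Let $J$ be the number of pairs obtained. Let $U_j$ and $V_j$ be the values, on the outcomes of the $j$th pair, of the functions $U$ and $V$ in condition (C2) below. The CAS estimator and its squared standard error are
\begin{equation}\label{eq:est}
\hat\theta=\frac{\sum_{j=1}^JU_j}{\sum_{j=1}^JV_j},\qquad
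\widehat{\rm SE}^2=\frac{\sum_{j=1}^J(U_j-\hat\theta V_j)^2}{(\sum_{j=1}^JV_j)^2},
\end{equation}
with both set to zero if the denominator vanishes. Five running sums suffice to compute them.

\section{THEORETICAL RESULTS}

\subsection{Notations and Conditions}

Limits are taken as $k\to\infty$. Throughout, for a fixed constant $C_2$,
\[
\lambda^4\le m\le k,\qquad 1\le s\le R\le k\le N\le k^{C_2}.
\]
The letters $c$ and $C$ denote positive constants that depend only on the model and on $C_2$. Define
\[
Q=\frac{(m+s)R}{k},\qquad n_*=\min\{Q,\sqrt{mQ}\},\qquad p_0=\Big\lceil\frac{20\lambda}{\log\lambda}\Big\rceil .
\]
Note that $p_0=o(\log k)$. We use the following conditions.
\begin{itemize}
\item[(C1)] The law of $X$ is any law with $1/(C_1k)\le P(X=x)\le C_1/k$ for all $x$, where $C_1\ge 1$. A record occupies $O(\lambda)$ bits.
\item[(C2)] There are bounded functions $U(o,o')$ and $V(o,o')$ such that $E(U-\theta V)=0$ and $E(V)\ge c$ whenever their two arguments are independent draws from the same member of $\mP_\theta$.
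\item[(C3)] There are laws $g_{\theta,u}\in\mP_\theta$ on a fixed finite set, for $\theta\in[\theta_0,\theta_1]$ and $u\in[-1,1]$, where $\theta_0<\theta_1$. Each $g_{\theta,u}(o)$ is positive and continuously differentiable in $(\theta,u)$, and $\int_{-1}^1g_{\theta,u}(o)\,du$ does not depend on $\theta$.
\end{itemize}
Condition (C2) says that matched pairs identify $\theta$, and it implies that $\theta$ is bounded. Condition (C3) says that, because of confounding, isolated records do not identify $\theta$. Both are verified in Section 4.

A procedure has {\it accuracy $\delta$ with multiplicity $p$} if, under every law in the model, the following event has probability at least $3/4$: $|\hat\theta-\theta|\le\delta$, and no record is read more than $p$ times. For SAS and RAS with $nB\le R$ and $R\le N/2$, a binomial tail bound shows that, with probability tending to one, no record is read more than $p_0$ times.

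\subsection{The CAS Estimator and Its Inference}

\begin{theorem}
Assume (C1), (C2), $m\le R$, $Q\ge\lambda^3$ and $N\ge k\lambda^2\max\{1,\sqrt{Q/m}\}$. For large $k$, CAS is an outcome-blind procedure within the budget $(m,s,R)$. Uniformly over the model, with probability tending to one, it finds $J\ge cn_*/\lambda^2$ pairs and reads no record more than $p_0$ times. It has accuracy
\[
\delta=C\lambda/\sqrt{n_*}
\]
with multiplicity $p_0$. If also $\var(U-\theta V)\ge c$ in every stratum, then $(\hat\theta-\theta)/\widehat{\rm SE}$ converges in distribution to $N(0,1)$.
\end{theorem}

\noindent Theorem 1 is proved in Appendix A. The quantity $n_*$ acts as an effective sample size. Memory and seeks enter $Q$ only through their sum. In particular, polylogarithmic memory suffices for consistent estimation and valid inference once $sR\ge\lambda^3k$.

\subsection{Arbitrary Addressing}

We next show that no rule for choosing addresses gives a better exchange rate between seeks and memory.

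\begin{theorem}
Assume (C1) and (C3), and let $k$ be large. If an arbitrary procedure has accuracy $\delta$ with multiplicity $p$, then
\begin{equation}\label{eq:low1}
\delta\ge c\min\Big\{1,\ \frac{k}{16^{p}\lambda^2(m+s)R}\Big\}.
\end{equation}
Moreover, whatever the value of $p$,
\begin{equation}\label{eq:low2}
\delta\ge c\min\Big\{1,\ \frac{k}{\lambda\,msR}\Big\}.
\end{equation}
\end{theorem}

\noindent Theorem 2 is proved in Appendix D, using the tools of Appendices B and C. If $p=o(\log k)$, then $16^p=k^{o(1)}$. Theorem 1 and (\ref{eq:low1}) thus place the threshold for consistency at
\[
(m+s)R=k^{1+o(1)} .
\]
It is notable that the threshold involves the sum $m+s$. A seek carries all $m$ bits of the state to another part of the file, and counting these bits gives only the product in (\ref{eq:low2}). By (\ref{eq:low1}), a seek is worth no more than the few bits that specify its address. When $m$ is polylogarithmic, (\ref{eq:low2}) already matches Theorem 1 up to logarithmic factors, with no restriction on the procedure beyond its budget.

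\subsection{Minimax Rates}

Above the threshold, the next theorem gives the sharper dependence on $\delta$.

\begin{theorem}
Assume (C1) and (C3), and let $k$ be large. If a procedure has accuracy $\delta$ with multiplicity $p$, then
\[
\delta\ge c\min\big\{1,\ (16^{p}\lambda^3\sqrt{\bar n})^{-1}\big\},
\]
where $\bar n=mR/k$ for a data-independent procedure, and $\bar n=\min\{Q,R\sqrt{m/k}\}$ for an outcome-blind procedure.
\end{theorem}

\noindent Theorem 3 is proved in Appendix E. Let $\delta_{\rm ind}$ and $\delta_{\rm blind}$ be the best accuracies attainable with multiplicity $p$ in the two classes. Write $\approx$ for equality up to a factor $k^{o(1)}$.

\begin{corollary}
Assume (C1)--(C3), $m\le R$, $N\ge\lambda^2k^{3/2}$ and $p_0\le p=o(\log k)$. Then
\begin{align}
\delta_{\rm ind}^2&\approx\min\Big\{1,\frac{k}{mR}\Big\}&&\mbox{for every }s,\label{eq:r1}\\
\delta_{\rm blind}^2&\approx\min\Big\{1,\frac{k}{(m+s)R}\Big\}&&\mbox{if }m\ge Q,\label{eq:r2}\\
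\delta_{\rm blind}^2&\approx\min\Big\{1,\frac{k}{R^2}+\frac1R\sqrt{\frac km}\Big\}&&\mbox{if }s=R.\label{eq:r3}
\end{align}
\end{corollary}

\noindent The lower bounds are those of Theorem 3. The upper bounds follow from Theorem 1, which we apply with $s=1$ to obtain (\ref{eq:r1}). When its condition $Q\ge\lambda^3$ fails, a constant estimator suffices.

By (\ref{eq:r1}), RAS does no better than a single sequential scan. The preference of Pan et al.\ (2021) for sequential reading is thus justified within the class that they studied. By (\ref{eq:r2}) and (\ref{eq:r3}), that whole class is suboptimal by a polynomial factor. For example, consider the rate $k/R^2$ obtained by keeping every record read; see Zeng et al.\ (2024) for this rate in the absence of a memory limit. Data-independent addressing attains it only with $m\approx R$. For outcome-blind addressing, $m\approx R^2/k$ is necessary and sufficient.

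\section{EXAMPLES AND SAMPLING COST}

\subsection{Model Setups}

{\sc Example 1.} Consider linear regression with fixed effects. Let $O=(A,Y)\in[-1,1]^2$, with $E(Y|A,X=x)=\theta A+\gamma_x$ and $\var(A|X=x)\ge1/2$. Condition (C2) holds with $U=(A-A')(Y-Y')$ and $V=(A-A')^2$. For (C3), let $A,Y\in\{-1,1\}$, $0\le\theta\le1/14$, and
\[
g_{\theta,u}(A,Y)=\tfrac14(1+uA/2)\{1+\theta Y(A-6u)\}.
\]
This law has slope $\theta$ and fixed effect $-6\theta u$. Its average over $u\in[-1,1]$ equals $1/4$ for every $\theta$.

\medskip
{\sc Example 2.} Consider logistic regression with fixed effects and a binary covariate. Let $A,Y\in\{-1,1\}$. In every stratum, the $2\times2$ table has odds ratio $\theta$ and cell probabilities at least $1/20$. Let $U$ be the indicator of $\{O=(1,1),O'=(-1,-1)\}$ and $V$ the indicator of $\{O=(1,-1),O'=(-1,1)\}$. Then (C2) holds, and (\ref{eq:est}) is an estimator of the type of Mantel and Haenszel (1959). For (C3), take
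\[
g(A,Y)\propto\exp\{tAY+(u+b_1)A+(b_2+b_3u)Y\},\qquad \theta=e^{4t}.
\]
The averages over $u$ of $E(A)$, $E(Y)$ and $E(AY)$ vanish at $t=0$, $b=0$. At this point their Jacobian in $b$ is diagonal. Its entries are the averages of $\cosh^{-2}u$, $1$ and $u\tanh u$, which are positive. By the implicit function theorem, a smooth choice $b(t)$ keeps all three averages at zero for small $t$. The averaged table is then uniform.

\subsection{Hard Drive Sampling Cost}

Suppose that a seek costs $\tau$ times as much as a read, so that the HDSC is $\tau s+R$.

\begin{corollary}
Assume (C1)--(C3), $m\le\sqrt k$, $N\ge\lambda^3k$, $p_0\le p=o(\log k)$, and $1\le\tau\le k^{1-\epsilon}$ for a fixed $\epsilon>0$. Up to a factor $k^{o(1)}$, the smallest HDSC at which accuracy $\delta\to0$ can be attained with multiplicity $p$ is
\[
\tau+k/m\ \mbox{ for data-independent procedures},\qquad
\tau+\min\{k/m,\sqrt{\tau k}\}\ \mbox{ for arbitrary ones}.
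\]
\end{corollary}

\noindent For the upper bounds, apply Theorem 1 either with $s=1$ and $R=\lceil\lambda^3k/m\rceil$, or with $s=\lceil\lambda^2\sqrt{k/\tau}\rceil$ and $R=\lceil\lambda^2\sqrt{\tau k}\rceil$. For the lower bounds, note that at least one seek is needed. Theorem 3 forces $mR\ge k^{1-o(1)}$ in the data-independent case. In general, (\ref{eq:low1}) forces $\max(mR,sR)\ge k^{1-o(1)}$, and $\tau s+R\ge2\sqrt{\tau sR}$.

Chaining therefore pays when $m$ is below $\sqrt{k/\tau}$. In this case an optimal choice is a window length of about $\tau$, so that the addressing cost and the I/O cost are balanced.

\section{CONCLUSION}

We have shown that the addressing cost has a statistical value when memory is limited. A seek chosen independently of the data adds nothing to the rate. A seek chosen from the data can replace one bit of memory, and under limited rereading it cannot replace more. The CAS method attains this exchange rate and provides a standard error.

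Several questions remain open. First, when $m\ll Q$ and $s\ll R$, our rates do not match. The effective sample size then lies between $\sqrt{mQ}$ and $\min\{Q,R\sqrt{m/k}\}$. Second, for addresses that depend on the outcomes, we have determined the threshold for consistency but not the rate above it. Third, only (\ref{eq:low2}) is free of the limit on rereading. Fourth, we have not treated $R>k$ or continuous covariates. Finally, the results are asymptotic, and the finite sample performance of CAS has not been examined.

\section{APPENDIX}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout the appendix, $k$ is sufficiently large. The symbol $\asymp$ denotes equality up to constant factors.

\subsection*{Appendix A. Proof of Theorem 1}

Steps 1--3 treat the case $s>m$.

\medskip\noindent{\sc Step 1. The budget.}
Since $R\ge s>\lambda^4$, we have $n\le R/2$ and $n\le C\lambda R/s$. Hence $cs/\lambda\le B\le s$ and $R/2\le Bn\le R$. Put $Q'=B^2n/k$. Then $cQ/\lambda\le Q'\le Q$, and $Q'\le k/n$ because $Bn\le k$. It follows that $K\le k$, $\ell\ge1$ and $T/\lambda\to\infty$. Also $6T\ell\le6B\sqrt{T/Q'}\le B$, so $r\ge1$. Moreover,
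\begin{equation}\label{eq:tune}
T\ell^2/K\asymp1/\lambda,\qquad r\asymp\sqrt{Q'/T}.
\end{equation}
A round reads at most $T\ell$ windows on base trails, $2T\ell$ on search trails and $3T\ell$ on second walks. In total there are at most $B\le s$ seeks and $Bn\le R$ reads. The memory used is $O\{(T+\lambda)\lambda\}$ bits, which is at most $m$ if $c_0$ is small. The regions occupy
\[
r(K+2T)n\le Ck\lambda\max\{1,\sqrt{\lambda Q/m}\}\le N
\]
records. The addresses depend only on the labels.

A window has no key record with probability at most $\exp\{-nK/(C_1k)\}\le N^{-2}$. We condition on the event that all windows have one, which has probability at least $1-1/N$. The keys are then independent, and each takes every value in $\{1,\dots,K\}$ with probability between $1/(C_1^2K)$ and $C_1^2/K$.

\medskip\noindent{\sc Step 2. The number of pairs.}
Fix a round, and reveal the keys as they are needed. Call a base trail {\it clean} if $y_1,\dots,y_\ell$ are distinct and lie on no other base trail. By revealing a given base trail last, we see that it fails to be clean with probability at most $C\ell\cdot T\ell/K\le C/\lambda$. By Markov's inequality, at least $T/2$ base trails are clean with probability $1-o(1)$. Assume that this happens.

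Whenever a clean trail becomes used, a pair is reported. Indeed, the common key lies on this trail and on no other base trail, so it has not been reported before. Thus, as long as fewer than $T/4$ pairs have been reported, at least $T/4$ clean trails are unused.

Consider the next search trail at such a time. Let $\mV$ be the set of keys on all earlier trails, so that $|\mV|\le3T\ell$. Until the search trail hits $\mV$ or itself, each step reveals a new independent key. The probability of such a hit within $\ell$ steps is at most $C/\lambda\le1/2$. The clean unused trails contain at least $T\ell/4$ keys. Hence, with conditional probability at least
\[
\frac\ell2\cdot\frac{T\ell/4}{C_1^2K}\ge\frac c\lambda,
\]
the first hit occurs within $\ell$ steps and lies on a clean unused trail. In that case the search trail follows the clean trail to its endpoint, within $2\ell$ steps in all. On the way it repeats no window and meets no other endpoint. A pair is therefore reported.

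The number of pairs in the round thus stochastically dominates the minimum of $T/4$ and a binomial $(T,c/\lambda)$ variable. Since $T/\lambda\to\infty$, each round gives at least $cT/\lambda$ pairs with probability $1-o(1)$. By Markov's inequality, at least half of the rounds do so with probability $1-o(1)$. By (\ref{eq:tune}),
\[
J\ge crT/\lambda\ge c\sqrt{TQ'}/\lambda\ge cn_*/\lambda^2 .
\]

\medskip\noindent{\sc Step 3. The multiplicity.}
Suppose that a trail enters a cycle of length $e$ at step $t_0$. Choose $a$ with $e\le2^a<2e$, and let $t'$ be the first multiple of $2^a$ with $t'\ge t_0$. The trail is abandoned by step $t'+e<t_0+3e$. So one walk reads a window at most three times. Each trail is walked at most twice.

Now extend all $2T$ trails of a round to $2\ell$ steps, fix $t$ of them, and reveal these in order. If they have a window in common, then for each $j<t$ the $(j+1)$th trail meets the first $j$. This has conditional probability at most $Cj\ell^2/K$. The probability that, in some round, some $t$ trails share a window is therefore at most
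\[
r\binom{2T}{t}(t-1)!\,(C\ell^2/K)^{t-1}\le 2rT(C/\lambda)^{t-1}.
\]
Since $rT\le N$, this tends to zero for $t=\lceil3\lambda/\log\lambda\rceil$. Finally, $6t\le p_0$.

\medskip\noindent{\sc Step 4. The case $s\le m$.}
Let $T_0=\lfloor c_0m/\lambda\rfloor\le R/2$. The expected number of repeated labels among the first $T_0$ records is at most $C_1T_0^2/k=o(T_0)$. So at least $T_0/2$ records are stored with probability $1-o(1)$. Until $T_0/4$ pairs have been formed, each further record forms a pair with conditional probability at least $T_0/(4C_1k)$. Since $R\le k$ and $T_0R/k\to\infty$, we obtain $J\ge cT_0R/k\ge cQ/\lambda$ with probability $1-o(1)$. No record is read twice.

\medskip\noindent{\sc Step 5. The estimator.}
Condition on all the labels, with $J\ge cn_*/\lambda^2\to\infty$. The pairs are then fixed and disjoint. Hence the variables $D_j=U_j-\theta V_j$ are independent, bounded and centered, and $\hat\theta-\theta=\sum D_j/\sum V_j$. By Chebyshev's inequality, $\sum V_j\ge cJ$ with probability $1-o(1)$, and $\sum D_j=O_p(\sqrt J)$ uniformly over the model. This gives the stated accuracy.

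Under the variance condition, $\sum D_j/\{\sum\var(D_j)\}^{1/2}$ is asymptotically standard normal by Lyapunov's theorem. Also
\[
\sum(U_j-\hat\theta V_j)^2=\sum D_j^2+O_p(\sqrt J)=\{1+o_p(1)\}\sum\var(D_j).
\]
Slutsky's theorem gives the limit law. Rounding $U_j$ and $V_j$ to multiples of $N^{-2}$ affects none of these statements, so the running sums need $O(\lambda)$ bits. \hfill$\Box$

\subsection*{Appendix B. Reduction to a Sum over Pairs}

Consider a procedure with accuracy $\delta$ and multiplicity $p$. We may assume $0<3\delta\le\theta_1-\theta_0$. Stop the run just before any record would be read for the $(p+1)$th time. From now on, ``run'' means the stopped run. Let $F=1$ if the procedure halts by itself with $\hat\theta>\theta_0+\delta$, and let $F=0$ otherwise.

Let $X$ be uniform. Draw $u_1,\dots,u_k$ independently and uniformly from $[-1,1]$, and give stratum $x$ the law $g_{\theta,u_x}$. Let $h(\theta)$ be the expectation of $F$ over $u$, the file and the seed. Then $h(\theta_0)\le1/4$ and $h(\theta_0+3\delta)\ge3/4$. Hence
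\begin{equation}\label{eq:test}
1\le6\delta\sup_\theta|h'(\theta)|.
\end{equation}

\begin{lemma}
There are functions $\phi$ and $\psi$ of one record, depending on $(\theta,u)$, with the following properties. They are bounded by one, and they have mean zero given $u$ and the label. Writing $\phi_i$ and $\psi_i$ for their values at record $i$, we have $h'(\theta)=C\,E(FZ)$, where
\[
Z=\sum_{i\ne j\ {\rm both\ read}}\one(X_i=X_j)\,\phi_i\psi_j .
\]
\end{lemma}

\begin{proof}
Put $G_{\theta,u}(o)=-\int_{-1}^u\partial_\theta g_{\theta,v}(o)\,dv$. By (C3), $G$ vanishes at $u=\pm1$. Also $\sum_oG_{\theta,u}(o)=0$ and $\sum_o\partial_ug_{\theta,u}(o)=0$. The probability of a given file is
\[
k^{-N}\prod_{x=1}^k\frac12\int_{-1}^1\prod_{i:X_i=x}g_{\theta,u}(O_i)\,du .
\]
Within one stratum, integration by parts gives
\[
\partial_\theta\int\prod_ig(O_i)\,du=\sum_j\int G(O_j)\,\partial_u\prod_{i\ne j}g(O_i)\,du
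=\sum_{i\ne j}\int\frac{\partial_ug}{g}(O_i)\frac Gg(O_j)\prod_{l}g(O_l)\,du .
\]
Let $\phi$ and $\psi$ be $\partial_ug/g$ and $G/g$, evaluated at $u_X$ and divided by a constant that bounds them. This proves the formula with the sum taken over all $i\ne j$.

The variable $F\cdot\one(j\mbox{ is not read})$ does not depend on record $j$. Averaging over $O_j$ therefore removes the terms in which $j$ is not read. Likewise, $F\cdot\one(i\mbox{ is not read},\ j\mbox{ is read})$ does not depend on record $i$, so these terms vanish too.
\end{proof}

In the rest of the appendix we fix $\theta$, $u$ and the seed, and we bound $|E(FZ)|$ uniformly. The records are now independent with a common law $P$, and the procedure is deterministic. A record that is read for the first time is independent of everything read before, and its label is uniform. Summing over first reads gives
\begin{equation}\label{eq:count}
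E\sum_{i\ne j\ {\rm both\ read}}\{\one(X_i=X_j)-1/k\}=0 .
\end{equation}

\subsection*{Appendix C. Splitting the Run}

We decompose $Z$ into sums in which the two members of each pair are conditionally independent. The coloring of time segments that we use goes back to Borodin et al.\ (1993), Ajtai (2002) and Beame et al.\ (2003). The use of Hellinger distance follows Bar-Yossef et al.\ (2004). The difficulty here is that the procedure itself decides which pairs fall in which sum, so the number of matches in a single sum may be biased. We overcome this by making the decomposition exact and its weights nonnegative. The single identity (\ref{eq:count}) then controls all the sums together.

A {\it split} is a rule that produces two things from the address sequence of the run. The first is a division of the run into consecutive {\it pieces}, each colored red or blue. A record is {\it red} if it is read, and is read only in red pieces. {\it Blue} records are defined in the same way. All other records are {\it public}. The second is a set of weights $w_{Ii}\ge0$ and $w'_{Ij}\ge0$, indexed by groups $I$, which vanish unless $i$ is red and $j$ is blue, respectively. The split has parameters $(\Gamma,L)$ if
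\[
\sum_Iw_{Ii}\le\Gamma\ \mbox{ for all }i,\qquad\sum_iw_{Ii}\le\Gamma L\ \mbox{ for all }I,
\]
and the same holds for $w'$. Put $W_{ij}=\sum_Iw_{Ii}w'_{Ij}\le\Gamma^2$.

The {\it transcript} $\Pi$ consists of the address sequence and the states at the ends of the pieces. It determines $F$. Let $H$ be the logarithm of the number of its possible values. An address sequence consists of at most $s$ sequential stretches, each given by a start and a length. Hence
\begin{equation}\label{eq:H}
H\le3s\lambda+m\times(\mbox{largest number of pieces}).
\end{equation}
For a data-independent procedure, the term $3s\lambda$ can be omitted.

\begin{lemma}
There is a finitely supported measure $\mu$ on splits, of total mass at most $C\lambda$, such that for every run
\begin{equation}\label{eq:cover}
\int W_{ij}\,d\mu=\one(i\ne j\mbox{ and both are read}),
\end{equation}
and each split has parameters $(\Gamma,L)$ with $LH\le D$. Either of the following choices is possible.
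\begin{itemize}
\item[(a)] $\Gamma=4^p$ and $D=C\lambda(m+s)R$. For a data-independent procedure, $D=CmR$.
\item[(b)] $\Gamma=1$ and $D=CmsR$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $L$ range over $2,4,\dots,2^{\lceil\log_2R\rceil}$. Divide the time axis into consecutive {\it parents} of $L$ steps, and divide each parent into two {\it children} of $L/2$ steps. Give every child and every parent an independent fair color. The pieces are the colored children, and the groups are the parents. The measure $\mu$ is the sum over $L$ of the laws of these colorings.

Let $e_i$ be the number of children in which record $i$ is read. Let $e_{Ii}$ be the number of parents before $I$ in which it is read. Set $w_{Ii}=2^{e_i+e_{Ii}}$ if $i$ is read in $I$ and all these $e_i$ children and $e_{Ii}$ parents are red. Otherwise set $w_{Ii}=0$. Define $w'$ in the same way with blue.

The average of $w_{Ii}w'_{Ij}$ over the colors equals one if $i$ and $j$ share no child and $I$ is the first parent that they share. Otherwise it equals zero. Two different records that are both read share the largest parent and share no single step. So they share a parent but no child for exactly one $L$. This proves (\ref{eq:cover}).

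Each record is read at most $p$ times, so $\sum_Iw_{Ii}\le2^p(1+2+\dots+2^{p-1})\le4^p$. A parent contains at most $L$ records, so $\sum_iw_{Ii}\le4^pL$. There are at most $4R/L$ pieces, and $L\le2R$. The bounds on $LH$ follow from (\ref{eq:H}).

(b) Let $M$ range over $2,4,\dots,2^{\lceil\log_2N\rceil}$. The groups are the consecutive intervals of $M$ addresses. Color all their left halves red and all their right halves blue, or the reverse. Give each of these two splits mass one. The pieces are the maximal sequences of consecutive reads of one color. Let $w_{Ii}=1$ if $i$ is read and lies in the red half of $I$, and zero otherwise. Define $w'$ with the blue half.

Two different addresses lie in opposite halves of one interval for exactly one $M$, which gives (\ref{eq:cover}). We may take $\Gamma=1$ and $L=\min(M,R)$. A sequential stretch of $t$ reads meets at most $2+2t/M$ halves, so there are at most $2s+2R/M$ pieces. Since $m\ge\lambda$, (\ref{eq:H}) gives $LH\le CmsR$.
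\end{proof}

Fix a split. Let $\mF$ be generated by $\Pi$ and the public records, and put $q=\Gamma L/k$. For a red or blue record $i$, let $f_i$ be its conditional density given $\mF$ with respect to $P$. For each group $I$ and label $x$, define
\begin{gather*}
a=\sum_iw_{Ii}\int_{X=x}f_i\,dP,\qquad\bar a=\frac1k\sum_iw_{Ii}\le q,\qquad\alpha=\sqrt a-\sqrt{\bar a},\\
\eta^2=\sum_iw_{Ii}\int_{X=x}(\sqrt{f_i}-1)^2\,dP .
\end{gather*}
Define $b,\bar b,\beta,\zeta$ in the same way from $w'$. The indices $(I,x)$ are suppressed. The numbers $\sqrt a$, $\sqrt{\bar a}$ and $\eta$ are the norms of $\sqrt f$, $1$ and $\sqrt f-1$ in one weighted $L^2$ space. The triangle inequality therefore gives
\begin{equation}\label{eq:tri}
|\alpha|\le\eta\le\sqrt a+\sqrt{\bar a}\le|\alpha|+2\sqrt q,
\end{equation}
and likewise for $\beta$ and $\zeta$.

\begin{lemma}
Given $\mF$, the red records are independent of the blue records. Moreover,
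\[
\int E\sum_{I,x}\big\{\alpha^2\beta^2+q(\eta^2+\zeta^2)\big\}\,d\mu\le C\lambda\Gamma^2D/k .
\]
\end{lemma}

\begin{proof}
Fix a possible value $\pi$ of $\Pi$. It determines the pieces and the three sets of records. The event $\{\Pi=\pi\}$ is an intersection of one event for each piece. That event says that, when started from the listed state and fed the records at the listed addresses, the procedure requests those addresses and ends in the next listed state. The event of a red piece involves only red and public records, and that of a blue piece involves only blue and public records. Once the public records are fixed, $\{\Pi=\pi\}$ is thus a product event. This proves the independence.

Let $\rho_\pi$ be the conditional probability of $\{\Pi=\pi\}$ given the records that $\pi$ makes public. Given $\mF$, the joint law of the red and blue records has Kullback--Leibler divergence $\log(1/\rho_\Pi)$ from the product of copies of $P$. Since $E(1/\rho_\Pi)=\sum_\pi P(\rho_\pi>0)\le e^H$, Jensen's inequality shows that the expected divergence is at most $H$. The divergence from a product law is at least the sum of the marginal divergences. Each of these is at least $\int(\sqrt{f_i}-1)^2dP$. Hence $E\sum_{I,x}(\eta^2+\zeta^2)\le\Gamma H$, and
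\begin{equation}\label{eq:hel}
\int qE\sum_{I,x}(\eta^2+\zeta^2)\,d\mu\le C\lambda\Gamma^2D/k .
\end{equation}

For each $I$ we have $\sum_xa=k\bar a$ and $\sum_xb=k\bar b$. By conditional independence,
\[
\sum_{I,x}(a-\bar a)(b-\bar b)=\sum_{i,j}W_{ij}\{P(X_i=X_j|\mF)-1/k\}.
\]
By (\ref{eq:cover}) and (\ref{eq:count}), the expectation of this quantity integrates to zero under $\mu$. On the other hand,
\[
(a-\bar a)(b-\bar b)=(\alpha^2+2\sqrt{\bar a}\,\alpha)(\beta^2+2\sqrt{\bar b}\,\beta)\ge\tfrac12\alpha^2\beta^2-6q(\alpha^2+\beta^2).
\]
Here we used $2\sqrt q\,\alpha^2|\beta|\le\alpha^2\beta^2/4+4q\alpha^2$, the same bound with $\alpha$ and $\beta$ exchanged, and $4q|\alpha\beta|\le2q(\alpha^2+\beta^2)$. Therefore
\[
\int E\sum_{I,x}\alpha^2\beta^2\,d\mu\le12\int qE\sum_{I,x}(\alpha^2+\beta^2)\,d\mu .
\]
The lemma now follows from (\ref{eq:tri}) and (\ref{eq:hel}).
\end{proof}

\subsection*{Appendix D. Proof of Theorem 2}

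For a split, put
\[
Z_x=\sum_{i,j}W_{ij}\one(X_i=X_j=x)\phi_i\psi_j,\qquad Z_{\rm sp}=\sum_xZ_x .
\]
By (\ref{eq:cover}), $Z=\int Z_{\rm sp}\,d\mu$. By conditional independence, $E(Z_{\rm sp}|\mF)=\sum_{I,x}\Phi\Psi$, where
\[
\Phi=\sum_iw_{Ii}\int_{X=x}\phi\,(f_i-1)\,dP,\qquad\Psi=\sum_jw'_{Ij}\int_{X=x}\psi\,(f_j-1)\,dP .
\]
Subtracting one from the densities is allowed because $\phi$ and $\psi$ are centered in each stratum.

Write $\tilde\alpha=|\alpha|+2\sqrt q$ and $\tilde\beta=|\beta|+2\sqrt q$. Factor $f-1=(\sqrt f-1)(\sqrt f+1)$. The Cauchy--Schwarz inequality and (\ref{eq:tri}) give $|\Phi|\le\eta\tilde\alpha$ and $|\Psi|\le\zeta\tilde\beta$. Again by (\ref{eq:tri}), $\eta^2\le2\alpha^2+8q$ and $\beta^2\le\zeta^2$. Hence
\[
\eta^2\tilde\beta^2\le2\eta^2\beta^2+8q\eta^2\le4\alpha^2\beta^2+16q\zeta^2+8q\eta^2 .
\]
Together with the symmetric bound, this gives
\[
|\Phi\Psi|\le\tfrac12(\eta^2\tilde\beta^2+\zeta^2\tilde\alpha^2)\le4\alpha^2\beta^2+12q(\eta^2+\zeta^2).
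\]
The variable $F$ is $\mF$-measurable and bounded by one. Lemma 3 therefore yields
\[
|E(FZ)|\le\int E\sum_{I,x}|\Phi\Psi|\,d\mu\le C\lambda\Gamma^2D/k .
\]
Insert choices (a) and (b) of Lemma 2, and apply Lemma 1 and (\ref{eq:test}). This proves (\ref{eq:low1}) and (\ref{eq:low2}), respectively. \hfill$\Box$

\subsection*{Appendix E. Proof of Theorem 3}

We use the splits of Lemma 2(a). Since the procedure is outcome-blind, the weights and the three sets of records of each split are functions of the labels.

Let $\mE$ be the event that no stratum contains more than $\lambda$ of the records read. The number of records read in a given stratum is stochastically dominated by a binomial $(R,1/k)$ variable, and $R\le k$. Hence $P(\mE^c)\le k/\lfloor\lambda\rfloor!\le N^{-10}$.

\medskip\noindent{\sc Step 1. A second moment bound.}
We reveal the red outcomes in increasing order of their labels, and the blue outcomes in decreasing order. This is a second moment form of the tensorization behind the bound of Hadar et al.\ (2019) for estimating a correlation between two parties.

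Fix a split. Let $\mG$ be generated by $\mF$ and all the labels. Given $\mG$, the red and blue outcomes are still independent. For red $i$ and blue $j$, define
\begin{align*}
\hat\phi_i&=E(\phi_i\,|\,\mG,\mbox{ the red outcomes with labels less than }X_i),\\
\hat\psi_j&=E(\psi_j\,|\,\mG,\mbox{ the blue outcomes with labels greater than }X_j),\\
\tilde Z_x&=\sum_{i,j}W_{ij}\one(X_i=X_j=x)(\phi_i-\hat\phi_i)(\psi_j-\hat\psi_j),\qquad\tilde Z=\sum_x\tilde Z_x .
\end{align*}
Then $E(\tilde Z|\mG)=0$, so that $|E(FZ_{\rm sp})|^2\le E(Z_{\rm sp}-\tilde Z)^2$.

Given $\mG$, the expectation of each term of $Z_y\tilde Z_x$ or $\tilde Z_y\tilde Z_x$ is the product of a red factor and a blue factor. The red factor vanishes if $y<x$, and the blue factor vanishes if $y>x$. Next,
\[
Z_x-\tilde Z_x=\sum_{i,j}W_{ij}\one(X_i=X_j=x)\big\{\hat\phi_i\psi_j+(\phi_i-\hat\phi_i)\hat\psi_j\big\}.
\]
Each term here contains $\hat\phi_i$ as its red part or $\hat\psi_j$ as its blue part. By the same factorization, it is orthogonal to $\tilde Z_x$. Finally, given the labels, the weights are fixed and the $Z_x$ are independent and centered. Thus $EZ_{\rm sp}^2=\sum_xEZ_x^2$. These facts give
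\[
E(Z_{\rm sp}-\tilde Z)^2=\sum_x(EZ_x^2-E\tilde Z_x^2)=\sum_xE(Z_x-\tilde Z_x)^2 .
\]
On $\mE$, the weights $W_{ij}$ within one stratum sum to at most $\Gamma^2\lambda^2$. By the Cauchy--Schwarz inequality, the last expression is at most $5\Gamma^2\lambda^2\Lambda+9\Gamma^4R^4N^{-10}$, where
\[
\Lambda=E\Big\{\one_{\mE}\sum_{i,j}W_{ij}\one(X_i=X_j)(\hat\phi_i^2+\hat\psi_j^2)\Big\}.
\]
Since $\mu$ has mass at most $C\lambda$, we obtain
\begin{equation}\label{eq:second}
|E(FZ)|\le C\Gamma\lambda^{3/2}\Big(\int\Lambda\,d\mu\Big)^{1/2}+C\lambda\Gamma^2N^{-3}.
\end{equation}

\medskip\noindent{\sc Step 2. Information about the outcomes.}
Condition on the labels and the public outcomes. The addresses are then fixed, so $\Pi$ has entropy at most $4mR/L$. This bounds its mutual information with the red outcomes, which are independent under this conditioning. Apply the chain rule over the strata in increasing order. Within a stratum, bound the divergence from a product law below by the sum of the marginal divergences. By Pinsker's inequality, $\hat\phi_i^2$ is at most twice the marginal divergence of record $i$. The blue outcomes are treated in the same way. Hence
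\begin{equation}\label{eq:info}
E\sum_{i\ {\rm red}}\hat\phi_i^2+E\sum_{j\ {\rm blue}}\hat\psi_j^2\le16mR/L .
\end{equation}

\medskip\noindent{\sc Step 3. The bounds $Q$ and $mR/k$.}
Given $\mF$, the blue labels are independent of the red records. So $\hat\phi_i$ is a function of $\mF$ and the red records. For each $(I,x)$, put
\[
\xi=E\Big\{\sum_iw_{Ii}\one(X_i=x)\hat\phi_i^2\,\Big|\,\mF\Big\}.
\]
Then $0\le\xi\le a$. By (\ref{eq:info}), $qE\sum_{I,x}\xi\le16\Gamma^2mR/k$. By conditional independence, the part of $\Lambda$ that involves $\hat\phi$ is at most $E\sum_{I,x}\xi b$. Since $b\le2q+2\beta^2$ and $a\le2q+2\alpha^2$,
\[
\xi b\le2q\xi+2a\beta^2\le2q\xi+4q\zeta^2+4\alpha^2\beta^2 .
\]
The part that involves $\hat\psi$ is symmetric. Lemma 3 now gives $\int\Lambda\,d\mu\le C\lambda\Gamma^2D/k$. This is at most $C\lambda^2\Gamma^2Q$. For a data-independent procedure it is at most $C\lambda\Gamma^2mR/k$.

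\medskip\noindent{\sc Step 4. The bound $R\sqrt{m/k}$.}
If $R<\sqrt{mk}$, then $m+s\le2\sqrt{mk}$. Thus $Q\le2R\sqrt{m/k}$, and Step 3 suffices. Otherwise let $L_0$ be the power of two in $[\sqrt{mk},2\sqrt{mk})$.

Consider a split with $L>L_0$. On $\mE$, each record read has at most $\lambda$ partners with the same label. By (\ref{eq:info}),
\[
\Lambda\le16\Gamma^2\lambda mR/L\le C\Gamma^2\lambda R\sqrt{m/k}.
\]

Now let $L\le L_0$. Every pair with $W_{ij}>0$ is then read within one of the consecutive segments of $L_0$ steps. There are at most $2R/\sqrt{mk}$ such segments. We count these pairs by the method of Borodin and Cook (1982).

Fix a segment and a state $\sigma$. Run the procedure through that segment from $\sigma$ on the random file, without the limit on rereading. Let $\nu_\sigma$ be the number of distinct records read minus the number of their distinct labels. Each record that is new to this segment repeats a label with conditional probability at most $L_0/k$. Hence $Ee^{\nu_\sigma}\le\exp(2L_0^2/k)\le e^{8m}$. By Jensen's inequality,
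\[
E\max_\sigma\nu_\sigma\le\log\sum_\sigma Ee^{\nu_\sigma}\le9m .
\]
In this segment, the actual run is an initial part of one of these $2^m$ runs. On $\mE$, it contains at most $\lambda\max_\sigma\nu_\sigma$ ordered pairs of different records with equal labels. Summing over the segments gives $\Lambda\le C\Gamma^2\lambda R\sqrt{m/k}$ again.

\medskip
Steps 3 and 4 show that $\int\Lambda\,d\mu\le C\lambda^2\Gamma^2\bar n$ in all cases. Since $\bar n\ge1/N$ and $\Gamma^2=16^p$, (\ref{eq:second}) gives $|E(FZ)|\le C16^p\lambda^3\sqrt{\bar n}$. The theorem follows from Lemma 1 and (\ref{eq:test}). \hfill$\Box$

\section*{REFERENCES}
\begin{description}
\item Ajtai, M. (2002), ``Determinism versus nondeterminism for linear time RAMs with memory restrictions,'' {\it Journal of Computer and System Sciences}, 65, 2--37.
\item Andoni, A., Indyk, P., Onak, K., and Rubinfeld, R. (2009), ``External sampling,'' {\it Proceedings of ICALP}.
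\item Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D. (2004), ``An information statistics approach to data stream and communication complexity,'' {\it Journal of Computer and System Sciences}, 68, 702--732.
\item Beame, P., Clifford, R., and Machmouchi, W. (2013), ``Element distinctness, frequency moments, and sliding windows,'' {\it Proceedings of FOCS}.
\item Beame, P., Saks, M., Sun, X., and Vee, E. (2003), ``Time-space trade-off lower bounds for randomized computation of decision problems,'' {\it Journal of the ACM}, 50, 154--195.
\item Beeler, M., Gosper, R.~W., and Schroeppel, R. (1972), ``HAKMEM,'' MIT AI Memo 239, Item 132.
\item Borodin, A. and Cook, S. (1982), ``A time-space tradeoff for sorting on a general sequential model of computation,'' {\it SIAM Journal on Computing}, 11, 287--297.
\item Borodin, A., Razborov, A., and Smolensky, R. (1993), ``On lower bounds for read-$k$-times branching programs,'' {\it Computational Complexity}, 3, 1--18.
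\item Broder, A.~Z. (1997), ``On the resemblance and containment of documents,'' {\it Proceedings of Compression and Complexity of Sequences}.
\item Diakonikolas, I., Gouleakis, T., Kane, D.~M., and Rao, S. (2019), ``Communication and memory efficient testing of discrete distributions,'' {\it Proceedings of COLT}; arXiv:1906.04709.
\item Dinur, I. (2020), ``Tight time-space lower bounds for finding multiple collision pairs and their applications,'' {\it Proceedings of EUROCRYPT}.
\item Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026), ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770.
\item Garg, S., He, S., and Papakonstantinou, P.~A. (2026), ``Query lower bounds for correlation clustering under memory constraints,'' arXiv:2605.23104.
\item Grohe, M., Koch, C., and Schweikardt, N. (2007), ``Tight lower bounds for query processing on streaming and external memory data,'' {\it Theoretical Computer Science}, 380, 199--217.
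\item Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019), ``Communication complexity of estimating correlations,'' {\it Proceedings of STOC}; arXiv:1901.09100.
\item Hellman, M. (1980), ``A cryptanalytic time-memory trade-off,'' {\it IEEE Transactions on Information Theory}, 26, 401--406.
\item Mantel, N. and Haenszel, W. (1959), ``Statistical aspects of the analysis of data from retrospective studies of disease,'' {\it Journal of the National Cancer Institute}, 22, 719--748.
\item Narayanan, S., Rozho\v{n}, V., T\v{e}tek, J., and Thorup, M. (2024), ``Instance-optimality in I/O-efficient sampling and sequential estimation,'' arXiv:2410.14643.
\item Neyman, J. and Scott, E.~L. (1948), ``Consistent estimates based on partially consistent observations,'' {\it Econometrica}, 16, 1--32.
\item Pan, R., Zhu, Y., Guo, B., Zhu, X., and Wang, H. (2021), ``A sequential addressing subsampling method for massive data analysis under memory constraint,'' arXiv preprint.
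\item Pollard, J.~M. (1975), ``A Monte Carlo method for factorization,'' {\it BIT}, 15, 331--334.
\item van Oorschot, P.~C. and Wiener, M.~J. (1999), ``Parallel collision search with cryptanalytic applications,'' {\it Journal of Cryptology}, 12, 1--28.
\item Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E.~H. (2024), ``Causal inference with high-dimensional discrete covariates,'' arXiv preprint.
\end{description}

\end{document}
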